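# Are Two Matchings Enough? A Short Proof of Sharp Identification under Latent Hyperedge Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

When two clients release anonymous fragments of shared hyperedges, a global co-membership statistic depends on an unknown pairing. Yan et al. (2026) determine its compatible values, express their endpoints as linear programs over the Birkhoff polytope, and give three tests for point identification. Their proof imports the Birkhoff–von Neumann theorem for the endpoints and uses a separate exchange argument for the tests. We show that one exchange suffices for both. Switching two edges in a pair of cheapest matchings shows that a cost matrix is row–column additive whenever every cell lies on a cheapest matching. Any matrix can be lowered to such a matrix, one cell at a time, without changing its minimum. These two steps prove the full theorem and supply dual certificates. The proof is finite and invokes no result from convexity, linear programming, or matching theory.

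## 1 Introduction

A group interaction can be split between institutions that cannot link their records. Suppose two clinics share three care episodes, and each holds three anonymous fragments containing one, two, and three events. Joining fragments of equal size produces 22 pairs of events in a common episode. Joining them in the opposite order produces 18. Both hypergraphs agree with everything the clinics release.

Theorem 1 of Yan et al. (2026) describes this ambiguity for every linear co-membership target. Its deepest assertion is that optimizing over fractional pairings gives endpoints attained by actual pairings, and they obtain this by citing the Birkhoff–von Neumann theorem. Their criterion for the endpoints to coincide comes from an elementary exchange of two partners. This suggests a question: *can the exchange that decides point identification also establish the endpoints?*

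It can, if it is performed on two matchings at once. The usual exchange assumes that all matchings have equal cost. Ours assumes only that each possible pair belongs to some cheapest matching. This weaker hypothesis can always be arranged by lowering costs.

We make two contributions. **First,** we give a self-contained proof of the two-client theorem at full strength, with one combinatorial step shared by the endpoints and the identification tests. **Second,** we read optimal dual certificates directly from that proof. The matrix facts involved are classical, and the contribution is the argument. We do not revisit the multi-client or learning results of Yan et al.

## 2 Related Work

**Integrality of assignment.** The Birkhoff–von Neumann theorem states that every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff, 1946; von Neumann, 1953). One standard proof removes permutations using Hall's theorem. A shorter one perturbs a cycle of fractional entries to show that every extreme point is integral (Koehl, 2024; Peyré, 2025; Vayer, 2026). Dual proofs construct row and column potentials (Egerváry, 1931), for example by optimizing over chains (Rockafellar, 1966) or running an auction (Bertsekas, 1988). Brezis (2018) gives an elementary, self-contained proof that the permutation, fractional, and dual values agree. Our proof also yields potentials, but obtains them from the identification test.

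**Constant-cost assignment.** All permutations have the same cost exactly when the matrix is row–column additive. Ćustić and Klinz (2014) trace this fact to an argument of Berenguer (1979). They also observe that it follows from duality and complementary slackness. We go in the other direction, deriving duality from a stronger form of the constant-cost criterion.

**Tightening and recombination.** Both of our steps have precedents. Strengthening a valid inequality one coefficient at a time is the idea of sequential lifting (Padberg, 1973). Núñez and Rafels (2002) study assignment matrices in which no entry can be raised without changing the core of the associated game. Lovász (1979) describes the matching polytope by recombining matchings that are tight for a facet, and this is the closest proof technique we know. Splitting a degree-two bipartite graph is the elementary case of Kőnig's (1916) edge-coloring theorem. We are not aware of an earlier proof combining these ideas as below, although we cannot rule one out for so classical a result.

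## 3 Identification under Latent Hyperedge Correspondence

### 3.1 Observation model

We use the exact two-client model of Yan et al. (2026). A finite multihypergraph $\mathcal H$ has nodes $V=V_1\sqcup V_2$ with features $X$. Each hyperedge $e$ has a support $A_e\subseteq V$, a type $r_e$, and a weight $w_e>0$.

Client $k$ releases its nodes, their features, and an unordered table with one row for each nonempty fragment $A_e\cap V_k$. A row records the fragment, its exact type and weight, and whether the hyperedge is local or cross-client. Duplicate rows are kept, and hyperedge identifiers are withheld. A hypergraph is *compatible* if it produces the observed release.

Group the cross-client rows into strata $h=(r,\omega)$ by type and weight. In a nonempty stratum, both clients have the same number $m_h$ of rows. Denote their fragments by $F^h_{1i}$ and $F^h_{2j}$, for $i,j\in[m_h]=\{1,\dots,m_h\}$.

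For an order $q\ge1$ and arbitrary real-valued test functions $\psi_r$, the target is

$$
\Phi(\mathcal H)=\sum_e w_e\sum_{S\in\binom{A_e}{q}}\psi_{r_e}(S,X_S).
$$

Its *identified set* $\mathcal I$ consists of its values on compatible hypergraphs. Let $\Phi_{\rm obs}$ be the same sum with every released row treated as a separate hyperedge. Joining two rows of stratum $h=(r,\omega)$ adds

$$
C^h_{ij}=\omega\sum_{\substack{S\in\binom{F^h_{1i}\cup F^h_{2j}}{q}\\ S\cap F^h_{1i}\ne\varnothing,\ S\cap F^h_{2j}\ne\varnothing}}\psi_r(S,X_S).
$$

### 3.2 Two-client identified sets

For a real $m\times m$ matrix $C$ and a permutation $\sigma\in\operatorname{Sym}(m)$, write

$$
C(\sigma)=\sum_i C_{i,\sigma(i)},\qquad \mu(C)=\min_\sigma C(\sigma).
$$

Let $\mathbb B_m$ be the set of nonnegative $m\times m$ matrices whose rows and columns sum to one. Put $\langle C,\Lambda\rangle=\sum_{i,j}C_{ij}\Lambda_{ij}$ and $J_m=I_m-\mathbf 1\mathbf 1^\top/m$. Stratum $h$ is *point identified* if $C^h(\sigma)$ does not depend on $\sigma$.

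**Theorem 1 (Yan et al., 2026, Theorem 1).** *In the model above, the following statements hold.*

*(i) The identified set is*

$$
\mathcal I=\Big\{\Phi_{\rm obs}+\sum_h C^h(\sigma_h):\ \sigma_h\in\operatorname{Sym}(m_h)\Big\}.
$$

*(ii) Its endpoints, both attained by compatible hypergraphs, are*

$$
\Phi^-=\Phi_{\rm obs}+\sum_h\min_{\Lambda\in\mathbb B_{m_h}}\langle C^h,\Lambda\rangle,\qquad
\Phi^+=\Phi_{\rm obs}+\sum_h\max_{\Lambda\in\mathbb B_{m_h}}\langle C^h,\Lambda\rangle.
$$

*(iii) With no assumption on a distribution over matchings, each of the following is equivalent to point identification of stratum $h$:*

- $J_{m_h}C^hJ_{m_h}=0$;
- $C^h_{ij}=\alpha_i+\beta_j$ *for some* $\alpha,\beta\in\mathbb R^{m_h}$ *and all* $i,j$;
- $C^h_{ij}+C^h_{i'j'}-C^h_{ij'}-C^h_{i'j}=0$ *for all* $i,i',j,j'$.

Part (i) translates the observation model into permutations. The work lies in parts (ii) and (iii), which concern arbitrary real matrices. Section 4 explains how we treat them together. Appendix A discusses the scope of the statement, and Appendix B contains the complete proof.

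## 4 Sharp Endpoints from the Identification Test

Call $\sigma$ *cheapest* for a matrix $D$ if $D(\sigma)=\mu(D)$. A cell $(i,j)$ *lies on* $\sigma$ if $\sigma(i)=j$. Call $D$ *tight* if every cell lies on some cheapest permutation.

**One more equivalent condition.** We add tightness to the list of identification tests.

**Lemma 1 (Exchange).** *For a real $m\times m$ matrix $D$, the following are equivalent:*

- (a) *$D$ is tight;*
- (b) *$D_{ij}+D_{i'j'}-D_{ij'}-D_{i'j}=0$ for all $i,i',j,j'$;*
- (c) *$J_mDJ_m=0$;*
- (d) *$D_{ij}=\alpha_i+\beta_j$ for some vectors $\alpha,\beta$;*
- (e) *$\langle D,\Lambda\rangle$ is constant on $\mathbb B_m$;*
- (f) *all permutations have the same cost.*

**Lowering costs.** Tightness is useful because it can be enforced cell by cell.

**Lemma 2 (Lowering).** *For every real square matrix $C$, there is a tight matrix $D$ with $D\le C$ entrywise and $\mu(D)=\mu(C)$.*

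The two lemmas give the lower endpoint in one line. For every $\Lambda\in\mathbb B_m$,

$$
\langle C,\Lambda\rangle\ \ge\ \langle D,\Lambda\rangle\ =\ \mu(D)\ =\ \mu(C). \tag{1}
$$

For the clinics of Section 1, $\Phi_{\rm obs}=8$ and $C_{ij}=ij$. Lowering the cells in reading order gives

$$
C=\begin{pmatrix}1&2&3\\2&4&6\\3&6&9\end{pmatrix}
\quad\longrightarrow\quad
D=\begin{pmatrix}-2&1&3\\1&4&6\\3&6&8\end{pmatrix}.
$$

Every pairing, fractional or integral, has cost 10 under $D$. This certifies the lower bound $8+10=18$.

**What the argument saves.** Table 1 lists the steps needed to make each route self-contained. Our identification proof adds one observation to the usual exchange, namely that even cycles can be colored alternately. After that, integrality requires only Lemma 2, which uses nothing about permutations except that they are finitely many sets of cells covering the matrix. The chain construction is the closest competitor in length, but it needs a separate analysis of weighted cycles and walks.

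*Table 1: Work needed for the endpoints in addition to the identification tests.*

| Route | Additional steps | Gives dual certificates |
|---|---|---|
| Removing permutations | Prove Hall's theorem, verify its hypothesis, induct on the support | No |
| Perturbing a cycle | Obtain an extreme optimizer, find a fractional cycle, construct feasible perturbations | No |
| Chain potentials | Form a weighted digraph from an optimum, exclude negative cycles, bound walk costs, verify the resulting potentials | Yes |
| Auction | Maintain approximate optimality, prove termination, send the price increment to zero | In the limit |
| This paper | Lower each cell once | Yes |

The saving is in the proof. Lowering a cell uses an assignment minimum, so the argument does not give a faster algorithm.

## 5 Conclusion

Sharp endpoints and point identification in the two-client model follow from the same exchange between two cheapest matchings. Applied to the original costs, it gives the identification tests. Applied to lowered costs, it gives the endpoints and their certificates.

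# Appendix

## A Scope and Identification Boundaries

The proofs do not depend on the remarks in this section.

**Integrality cannot be bypassed.** As Yan et al. observe, every real square matrix occurs as some $C^h$. Take $q=2$, unit weights, and distinct singleton fragments, and prescribe $\psi$ on the cross-client pairs. Theorem 1(ii) then says that $\mathbb B_m$ and the convex hull of the permutation matrices have the same minimum in every direction. By separation, this is equivalent to the Birkhoff–von Neumann theorem. A full proof must therefore establish that result or import it.

**Distributions over matchings.** If the tests in Theorem 1(iii) hold, the stratum contributes the same constant under every distribution on its matchings. If they fail, two compatible matchings give different values, and the contribution is nonconstant under every distribution of full support.

## B Proofs

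Write $P_\sigma$ for the permutation matrix of $\sigma$, so that $\langle D,P_\sigma\rangle=D(\sigma)$. Write $E_{ij}$ for the matrix with a one in cell $(i,j)$ and zeros elsewhere.

### B.1 Exchange between Two Cheapest Matchings

*Proof of Lemma 1.* **(a) ⇒ (b).** Choose cheapest permutations $\sigma,\tau$, possibly equal, with $\sigma(i)=j$ and $\tau(i')=j'$. The matrix

$$
N=(P_\sigma-E_{ij})+(P_\tau-E_{i'j'})+E_{ij'}+E_{i'j}
$$

has nonnegative integer entries, and each row and column sums to two. Join row $a$ to column $b$ by $N_{ab}$ edges. This bipartite multigraph has all degrees equal to two, so it is a disjoint union of even cycles, with a double edge counted as a cycle of length two. Coloring the edges of each cycle alternately writes $N$ as a sum of two permutation matrices. Hence

$$
2\mu(D)\le\langle D,N\rangle=2\mu(D)-\big(D_{ij}+D_{i'j'}-D_{ij'}-D_{i'j}\big).
$$

The expression in parentheses is thus at most zero for every choice of indices. Interchanging $j$ and $j'$ reverses its sign, so it is zero.

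**(b) ⇒ (c).** Let a dot denote an average over an index. Multiplying out gives

$$
(J_mDJ_m)_{ij}=D_{ij}+D_{\cdot\cdot}-D_{i\cdot}-D_{\cdot j}, \tag{2}
$$

which is the average of the expression in (b) over $i'$ and $j'$.

**(c) ⇒ (d).** By (2), take $\alpha_i=D_{i\cdot}$ and $\beta_j=D_{\cdot j}-D_{\cdot\cdot}$.

**(d) ⇒ (e).** Unit row and column sums give $\langle D,\Lambda\rangle=\sum_i\alpha_i+\sum_j\beta_j$.

**(e) ⇒ (f) ⇒ (a).** Every $P_\sigma$ belongs to $\mathbb B_m$, and every cell lies on some permutation. ∎

### B.2 Lowering to a Tight Matrix

*Proof of Lemma 2.* Start with $D=C$ and visit each cell once, in any order. At $(i,j)$, subtract from $D_{ij}$ the current value of

$$
\min_{\sigma:\,\sigma(i)=j}D(\sigma)-\mu(C).
$$

If $\mu(D)=\mu(C)$ before the step, this amount is nonnegative. Afterwards, the least cost of a permutation through $(i,j)$ is exactly $\mu(C)$, and permutations avoiding $(i,j)$ keep their costs. So $\mu(D)=\mu(C)$ still holds, and $(i,j)$ lies on a cheapest permutation. That permutation remains cheapest at later steps, because costs never rise and the minimum stays fixed. The final matrix is therefore tight. ∎

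### B.3 Compatible Values, Endpoints, and Point Identification

*Proof of Theorem 1.* **(i)** In a compatible hypergraph, each local row is a whole hyperedge. Each cross-client hyperedge joins one row from each client in the same stratum, and every cross-client row is used once. This gives a permutation $\sigma_h$ in each stratum, with identical rows labeled arbitrarily. Conversely, joining rows along any such permutations reproduces the release, because the joined fragments are nonempty and lie in disjoint node sets.

A $q$-subset of a hyperedge either lies in exactly one of its fragments or meets both clients. Subsets of the first kind contribute $\Phi_{\rm obs}$ in total. Those of the second kind contribute $\sum_hC^h(\sigma_h)$.

**(ii)** Fix $C=C^h$ and $m=m_h$, and take $D$ from Lemma 2. For $\Lambda\in\mathbb B_m$, nonnegativity gives $\langle C,\Lambda\rangle\ge\langle D,\Lambda\rangle$. By Lemma 1, the right side is constant on $\mathbb B_m$, so it equals $\mu(D)=\mu(C)$. This is (1). Equality holds at $\Lambda=P_\sigma$ for any $\sigma$ that is cheapest for $C$. Thus

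$$
\min_{\Lambda\in\mathbb B_m}\langle C,\Lambda\rangle=\min_\sigma C(\sigma).
$$

The same argument for $-C$ gives equality of the maxima. By (i), the permutations in different strata can be chosen separately, so summing over $h$ gives both endpoints and their attainment.

**(iii)** Apply the equivalence of (b), (c), (d), and (f) in Lemma 1 to $D=C^h$. ∎

### B.4 Dual Certificates

The same matrix $D$ gives the certificates that accompany the theorem in Yan et al. (2026).

**Corollary 1 (Assignment duality; Egerváry, 1931).** *For every real square matrix $C$, there are vectors $u,v$ with $u_i+v_j\le C_{ij}$ for all $i,j$ and $\sum_iu_i+\sum_jv_j=\mu(C)$. If $C$ is integral, they can be chosen integral.*

*Proof.* With $D$ from Lemma 2, put $u_i=D_{i1}$ and $v_j=D_{1j}-D_{11}$. Lemma 1(b) gives $u_i+v_j=D_{ij}\le C_{ij}$. Summing along a cheapest permutation of $D$ gives $\sum_iu_i+\sum_jv_j=\mu(C)$. If $C$ is integral, every amount subtracted in Appendix B.2 is an integer. ∎

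Applying the corollary to $-C$ certifies the upper endpoint.
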